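# Validity of transductive conformal predictors via densities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Vovk's theorem that a smoothed transductive conformal predictor, run online, errs independently at different trials with probability equal to the significance level. The proof writes down the joint density of the p-values and shows, by averaging over permutations, that it equals 1. It allows arbitrary ties, test sequence lengths, and measurable spaces. It needs no conditioning on multisets, no filtration, and no prior knowledge that a single p-value is uniform. The companion theorems on Bonferroni predictors and universality are also proved, and the hypothesis needed for the latter is made precise.

## Contents

1 Introduction · 2 Transductive Conformal Predictors · 3 Bonferroni Predictors · 4 Validity · 5 Universality · 6 Comparisons · 7 Conclusion · References · A Universality under the IID assumption

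## 1 Introduction

A transductive conformal predictor receives labelled training objects together with several unlabelled test objects, and outputs a region for the whole sequence of test labels. These predictors were introduced by Vovk [9]. The main theorem about them (Vovk [9], Theorem 1) is that, after smoothing, their errors in the online mode form a sequence of independent Bernoulli trials.

Existing proofs of this theorem and its relatives (Vovk [8, 9]; Vovk et al. [13], Section 8.7; Angelopoulos et al. [1], Theorem 8.2; Lardy and Pérez-Ortiz [5], Theorem 1) find the distribution of one p-value given partial information about the data, and then deduce independence. Here we compute the joint density instead. For fixed data the vector of p-values is uniform on a box, so its density is the expectation of an explicit product. Symmetry removes the factors of this product one by one.

Sections 2 and 3 contain the definitions. Section 4 proves the main theorem and deduces the validity of Bonferroni predictors. Section 5 proves universality by adapting a known argument. Section 6 compares the proofs with earlier ones and gives the sources of their ingredients, and Section 7 concludes. Appendix A shows that universality fails if validity is required only for IID data. Theorems 1–3 and Corollary 1 are numbered as in Vovk [9], but no result of that paper, or of any other paper cited, is used in their proofs.

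## 2 Transductive Conformal Predictors

Let $\mathbf X$ and $\mathbf Y$ be measurable spaces of *objects* and *labels*, and let $\mathbf Z:=\mathbf X\times\mathbf Y$ be the space of *observations*. A *transductive nonconformity measure* is a measurable function $A:\mathbf Z^*\times\mathbf Z^*\to\mathbb R$ that is unchanged when its first argument is reordered.

Consider a sequence $\omega=(z_1,\dots,z_{l+k})$ of $l$ training and $k$ test observations. Its *score* is
$$\alpha(\omega):=A\big((z_1,\dots,z_l),(z_{l+1},\dots,z_{l+k})\big).$$
For a permutation $\pi$ of $\{1,\dots,l+k\}$ write $\pi\omega:=(z_{\pi(1)},\dots,z_{\pi(l+k)})$, and set
$$a(\omega):=\frac{|\{\pi\mid\alpha(\pi\omega)>\alpha(\omega)\}|}{(l+k)!},\qquad
b(\omega):=\frac{|\{\pi\mid\alpha(\pi\omega)\ge\alpha(\omega)\}|}{(l+k)!}.\tag{1}$$
The identity permutation is counted in $b$ but not in $a$, so $0\le a<b\le1$. Reordering the training observations preserves $\alpha(\omega)$ and only rearranges the list of the scores $\alpha(\pi\omega)$. It therefore preserves $a$ and $b$.

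At significance level $\epsilon\in(0,1)$, the *transductive conformal predictor* (*TCP*) based on $A$ works as follows:

- Attach each possible label sequence $\upsilon\in\mathbf Y^k$ to the test objects, and append the result to the training sequence to obtain $\omega$.
- Output the set of those $\upsilon$ for which the *p-value* $b(\omega)$ exceeds $\epsilon$.

The *smoothed TCP* uses the p-value $a(\omega)+\theta\,(b(\omega)-a(\omega))$ instead, where $\theta$ is uniform on $[0,1]$ and is drawn independently of the data. Different $\upsilon$ may use different random numbers $\theta$, with any dependence between them (we assume joint measurability, so that making an error is an event).

*Remark.* Vovk [9] counts ordered $k$-element subsets rather than permutations. Each such subset fills the last $k$ positions in exactly $l!$ permutations, all with the same score, so the definitions agree.

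## 3 Bonferroni Predictors

Let $\beta(\zeta,z)$ be the p-value $b$ for a training sequence $\zeta$ and a single test observation $z$. It does not depend on the ordering of $\zeta$. Given $\zeta$ and test objects $x_{l+1},\dots,x_{l+k}$, the *Bonferroni predictor* (*BP*) based on $A$ outputs
$$\prod_{j=l+1}^{l+k}\big\{y\in\mathbf Y\mid\beta(\zeta,(x_j,y))>\epsilon/k\big\}.$$

## 4 Validity

Fix positive integers $k_1,k_2,\dots$ and set $l_n:=k_1+\dots+k_n$, with $l_0:=0$. At trial $n$ of the *online mode*, the training sequence is $z_1,\dots,z_{l_{n-1}}$ and the test objects are those of the next $k_n$ observations. A predictor *errs* if its region misses their true label sequence. The random numbers used for smoothing are independent across trials. The data sequence $\omega$ is either infinite and IID, or of length $l_N$ and exchangeable, for some $N$.

Write $\alpha_n,a_n,b_n$ for the functions $\alpha,a,b$ at trial $n$, evaluated at the true labels, and $\theta_n$ for the random number used with those labels. The TCP errs when $b_n\le\epsilon$, and the smoothed TCP errs when
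$$p_n:=a_n+\theta_n(b_n-a_n)\le\epsilon.$$
Let $G_n$ be the group of permutations of the first $l_n$ observations, leaving later observations in place.

**Theorem 1.** *The p-values $p_1,p_2,\dots$ are independent and uniform on $[0,1]$. Hence, at each level $\epsilon$, the errors of a smoothed TCP in the online mode are independent events of probability $\epsilon$.*

*Proof.* It suffices to consider a finite number $N$ of trials. For fixed data $\omega$, the vector $(p_1,\dots,p_N)$ is uniform on the box $\prod_n(a_n,b_n]$. Integrating over $\omega$ (Fubini's theorem), its density at $u\in(0,1]^N$ is $\mathbb E(f_1\cdots f_N)$, where
$$f_n(\omega):=\frac{\mathbf 1\{a_n(\omega)<u_n\le b_n(\omega)\}}{b_n(\omega)-a_n(\omega)}.$$
We show that this expectation is 1.

Fix $n$ and $\omega$, and list the $m:=l_n!$ permutations $\pi\in G_n$ in decreasing order of $\alpha_n(\pi\omega)$. By (1), those tied with $\pi$ occupy positions $ma_n(\pi\omega)+1,\dots,mb_n(\pi\omega)$. So $f_n(\pi\omega)$ equals $m/t$ for the $t$ permutations in the tie covering position $\lceil mu_n\rceil$, and equals 0 for the rest. Thus
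$$\frac1m\sum_{\pi\in G_n}f_n(\pi\omega)=1.\tag{2}$$

Replacing $\omega$ by $\pi\omega$, for $\pi\in G_n$, preserves the distribution of the data. It also preserves $f_{n+1},\dots,f_N$, since at later trials it only reorders the training sequence. Therefore
$$\mathbb E(f_nf_{n+1}\cdots f_N)
=\mathbb E\Big(\frac1m\sum_{\pi\in G_n}f_n(\pi\omega)\,f_{n+1}(\omega)\cdots f_N(\omega)\Big)
=\mathbb E(f_{n+1}\cdots f_N).\tag{3}$$
Applying (3) for $n=1,\dots,N$ leaves the empty product, 1. □

A predictor is *conservatively valid under a given data distribution* if some probability space carries $\{0,1\}$-valued variables $\eta_n^{(\epsilon)}\le\xi_n^{(\epsilon)}$ such that, for each $\epsilon$:

- the variables $\xi_1^{(\epsilon)},\xi_2^{(\epsilon)},\dots$ are independent and have mean $\epsilon$;
- the sequence $\eta_1^{(\epsilon)},\eta_2^{(\epsilon)},\dots$ is distributed as the sequence of error indicators at level $\epsilon$.

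It is *conservatively valid* if this holds under all the distributions allowed above, including all exchangeable distributions on $\mathbf Z^{l_N}$ for every $N$.

**Corollary 1.** *Every TCP is conservatively valid, and so is any predictor that errs only when a given TCP does.*

*Proof.* Take the error indicators themselves as $\eta_n^{(\epsilon)}$, set $\xi_n^{(\epsilon)}:=\mathbf 1\{p_n\le\epsilon\}$, and use $p_n\le b_n$. □

**Theorem 2.** *Every BP is conservatively valid.*

*Proof.* Consider the TCP based on $A'(\zeta_1,\zeta_2):=-\min_{z\in\zeta_2}\beta(\zeta_1,z)$, with $A':=0$ for empty $\zeta_2$. At trial $n$ the BP errs exactly when the score under $A'$ is at least $-\epsilon/k_n$. So if it errs on $\omega\in\mathbf Z^{l_n}$, it errs on every $\pi\omega$ counted in this TCP's p-value $b_n(\omega)$.

For a uniformly random $\pi\in G_n$, the sequence $\pi\omega$ is exchangeable, and so is its training part followed by any one test observation. By Corollary 1 for test sequences of length 1, each of the $k_n$ values of $\beta$ is at most $\epsilon/k_n$ with probability at most $\epsilon/k_n$. The union bound gives $b_n(\omega)\le\epsilon$. Thus the TCP errs whenever the BP does, and Corollary 1 applies. □

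## 5 Universality

A *transductive confidence predictor* $\Gamma$ can be specified by the sets $E_n^\epsilon\subseteq\mathbf Z^{l_n}$ of data sequences on which it errs at trial $n$ and level $\epsilon$. These sets must be measurable and must increase with $\epsilon$. The predictor is *invariant* if each $E_n^\epsilon$ is preserved by reordering the first $l_{n-1}$ observations. Another predictor is *at least as good as* $\Gamma$ if its prediction regions are contained in those of $\Gamma$; equivalently, if its error sets contain those of $\Gamma$.

Conservative validity implies
$$P(E_n^\epsilon)\le\epsilon\quad\text{for all }n,\ \text{all }\epsilon,\ \text{and all exchangeable }P\text{ on }\mathbf Z^{l_n}.\tag{4}$$
Only this consequence is needed, and $\mathbf Z$ need not be Borel.

**Theorem 3.** *Let $\Gamma$ be an invariant transductive confidence predictor that is conservatively valid, or merely satisfies (4). Then some TCP is at least as good as $\Gamma$.*

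*Proof.* For $\omega\in\mathbf Z^{l_n}$ set
$$\alpha_n(\omega):=-\inf\{r\in\mathbb Q\cap(0,1)\mid\omega\in E_n^r\},\qquad\inf\emptyset:=1.$$
This function is measurable and symmetric in the first $l_{n-1}$ observations. Setting $A:=\alpha_n$ on $\mathbf Z^{l_{n-1}}\times\mathbf Z^{k_n}$ for each $n$, and $A:=0$ elsewhere, therefore defines a TCP.

Let $\omega\in E_n^\epsilon$, so that $\alpha_n(\omega)\ge-\epsilon$, and let $\delta\in(\epsilon,1)$. Every $\pi$ counted in $b_n(\omega)$ satisfies $\alpha_n(\pi\omega)>-\delta$, and hence $\pi\omega\in E_n^\delta$. Applying (4) to the distribution of $\pi\omega$, with $\pi$ uniform on $G_n$, gives $b_n(\omega)\le\delta$. Letting $\delta\downarrow\epsilon$ shows that the TCP errs on $\omega$ at level $\epsilon$. □

## 6 Comparisons

The proof of Theorem 1 in Vovk [9] is an outline that follows Vovk [8]. Written in full (cf. Vovk et al. [13], Section 8.7), that method has four steps:

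1. Identify the conditional distribution of the data given their multiset.
2. Prove that a smoothed p-value is uniform under this distribution.
3. Enlarge the conditioning to include later observations and random numbers. Check that uniformity survives and that later errors become measurable.
4. Combine the conditional statements along the resulting reverse filtration.

Lardy and Pérez-Ortiz [5] follow this plan for compact groups. The simplest earlier argument known to us is that of Angelopoulos et al. [1], Theorem 8.2, which observes that earlier data remain exchangeable given later p-values. It concerns unsmoothed p-values, whose independence can fail in the presence of ties. (For fair coin tosses scored by their values, with all $k_n=1$, the events $b_2=1/2$ and $b_3=1/3$ are disjoint and have positive probability.) To obtain Theorem 1 in that way, one must still add step 2 and carry the random numbers through the conditioning.

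The proof in Section 4 integrates out all the random numbers at the start, so there is no filtration to build and no conditional distribution of the data to identify. Step 2 is not needed as an input, because it is the case $N=1$ of the same calculation. Working with densities also simplifies the treatment of ties. A distribution function receives full contributions from some ties and a fractional contribution from another, whereas a density involves just one tie, whose size cancels. What remains is the count (2) and the change of variables (3).

The ingredients have precedents. All the proofs rest on the fact, used by Vovk [8], that later p-values ignore the order of earlier observations. Describing a randomized p-value by its distribution for fixed data is the idea behind the fuzzy p-values of Geyer and Meeden [2]. Identity (2) is a density form of the identity behind Hoeffding's [4] exact permutation tests. In current terminology it says that $f_n$ is a conformal e-variable, and Vovk [10] (proof of Proposition 1) shows that products of such variables form a reverse martingale. The step we have not seen elsewhere is to recognize the joint density of the p-values as the expectation of such a product.

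In Vovk [9], Theorem 2 needs a second backward argument, with an extension of the probability space at each step. Here it is reduced to Corollary 1 by exhibiting a dominating TCP.

The proof of Theorem 3 avoids the completeness theorem and the exceptional null sets in Vovk [9], but its idea is not new. For one test object, using a predictor's own p-value as the score goes back to Nouretdinov et al. [6]; see Vovk [12], Section 2. The uniform distribution on the orderings of a fixed sequence is used for the same purpose by Tibshirani et al. [7], Section 3. We claim no simplification of those arguments.

## 7 Conclusion

The online validity of smoothed TCPs follows from a single density calculation, which gives uniformity and independence together. Taking all $k_n=1$ yields the same proof for ordinary conformal predictors. The validity of Bonferroni predictors, and indeed of every invariant predictor satisfying (4), then follows by comparison with a TCP.

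## A Universality under the IID assumption

Vovk [9] allows infinite IID data or finite exchangeable data, and our definition of conservative validity covers both, for every horizon $N$. For Corollary 1 and Theorem 2 this is the strongest reading. In Theorem 3, however, validity is a hypothesis, so one may ask whether IID data alone, or one fixed horizon, would suffice. Neither does. The following example is a small instance of the known gap between IID and exchangeable data (see Vovk [11]).

**Proposition 1.** *There is an invariant transductive confidence predictor $\Gamma$ that is conservatively valid under all IID distributions and all exchangeable distributions with $N\ge3$, and such that no TCP is at least as good as $\Gamma$.*

*Proof.* Let $\mathbf X$ be a single point, $\mathbf Y=\{0,1\}$, and $k_n=1$ for all $n$. Let $\Gamma$ output $\{0\}$ if $n=2$, $y_1=0$, and $\epsilon\ge1/3$, and output $\mathbf Y$ otherwise.

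The events $(y_1,y_2)=(0,1)$, $(y_2,y_3)=(0,1)$, and $(y_3,y_1)=(0,1)$ are disjoint and have the same probability $c$, so $c\le1/3$. With $U_1,U_2,\dots$ independent and uniform on $[0,1]$, the variables
$$\xi_n^{(\epsilon)}:=\mathbf 1\{U_n\le\epsilon\},\qquad
\eta_n^{(\epsilon)}:=\mathbf 1\{n=2,\ \epsilon\ge1/3,\ U_2\le c\}$$
establish conservative validity. But every TCP has $b_2\ge1/2$, and so outputs all of $\mathbf Y$ at trial 2 and level $1/3$. □

The proof in Vovk [9] applies completeness to a function that bounds the error indicator from above and has mean $\epsilon$. That step requires the function to be the same for all data distributions. If this is assumed, IID distributions do suffice, by the classical polynomial argument for completeness (cf. Halmos [3]).

**Proposition 2.** *Suppose that for each $n$ and $\epsilon$ there is a bounded measurable function $g\ge\mathbf 1_{E_n^\epsilon}$ whose mean is $\epsilon$ under every IID distribution on $\mathbf Z^{l_n}$. Then (4) holds.*

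*Proof.* Write $l:=l_n$ and fix $\omega=(z_1,\dots,z_l)$. For $t_1,\dots,t_l>0$, sampling from $\sum_it_i\delta_{z_i}/\sum_it_i$ gives
$$\sum_{i_1,\dots,i_l=1}^l g(z_{i_1},\dots,z_{i_l})\,t_{i_1}\cdots t_{i_l}=\epsilon\,(t_1+\dots+t_l)^l.$$
Comparing the coefficients of $t_1\cdots t_l$ yields $\sum_{\pi\in G_n}g(\pi\omega)=\epsilon\,l!$. Integrating with respect to an exchangeable $P$, we obtain $P(E_n^\epsilon)\le\int g\,dP=\epsilon$. □
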